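# Synthetically Controlled Experiments with Few Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on a whole city or market can usually change its treatment only a few times. We determine what such an experiment can achieve when the treated unit and a pool of untreated donors share $r$ latent factors that evolve arbitrarily. With $T$ epochs, noise level $\sigma$ and at most $S$ switches, the minimax error in estimating the treatment effect is of order $\sigma\sqrt{(1+r/S)/T}$. Thus one launch on a random date is root-$T$ consistent, although every fixed schedule is inconsistent. Order $r$ switches are necessary and sufficient to match an unrestricted experiment. We also determine the minimax regret, up to constant factors, for every switching budget and under spill-overs of any length. Finally, we give finite-sample confidence intervals whose coverage does not depend on the factor model.

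## 1 Introduction

When users of a platform interfere with one another, an intervention is often tested on an entire region, with other regions serving as controls. Two designs are common. A synthetic control experiment launches the intervention once. Its guarantees require the pre-treatment period to reveal the factors that will matter afterwards. A switchback experiment avoids this requirement by randomizing repeatedly, but drivers, merchants and customers tolerate only so many changes.

Farias, Moallemi, Peng and Zheng (2022) cast the regional experiment as a bandit problem with $r$ latent factors. Their algorithm, SCTS, has regret $O(r\sqrt T\log T)$ when the factors are bounded and there are $\Omega(T)$ donors. They leave three directions open: interventions that cannot be changed often, spill-overs across epochs, and inference after adaptive assignment. The first is a real obstacle for SCTS. When the effect is zero, it draws each action with probability at least $1/4$ on its clean event, so it switches $\Omega(T)$ times.

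This paper asks how much switching is still needed once donors are available. In the worst case, *one switch is worth $T/r$ epochs of an ideal experiment*. This principle gives the minimax error and regret over the whole range from a single launch to a full switchback, and it addresses all three directions.

### 1.1 The Value of a Switch

*Estimation:* Compare outcomes just before and just after a switch. The same contrast can be computed at placebo dates where no switch occurred. Across all these dates, the contribution of the factors lies in an $r$-dimensional space, which the donors approximately reveal. Such a space can nearly contain only $O(r)$ coordinate vectors. A date drawn from a large multiple of $r$ candidates is therefore unlikely to be confounded, and each candidate can be given order $T/r$ epochs.

*The Cost of Exploration:* For regret, switches play two successive roles. The first $\log_2\log_2(T/r)$ switches lower the exponent of $T$ and bring the regret to $\sqrt{rT}$. The next $r$ switches remove the factor $\sqrt r$. Further switches improve only constants.

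*Inference:* Because switch dates are randomized, the placebo contrasts also give a valid confidence interval after any adaptive history.

### 1.2 Related Literature

*Synthetic Control and Random Timing:* The error bound of Abadie et al. (2010) requires well-conditioned pre-treatment factors. Abadie and Zhao (2021) choose which units to treat, Xiong et al. (2019) design rollouts over many treated units, and Armstrong et al. (2022) study panel regression with weak factors. Random treatment dates appear in Bottmer et al. (2021) and in Chen (2023), the closest precedent for our single-launch result. Chen shows that synthetic control then predicts one epoch ahead nearly as well as the best convex combination of donors. That risk includes the noise of the predicted epoch, so it does not vanish. Random timing is also used by Drucker (2013) to predict arbitrary sequences. Our estimator weights epochs using the donors, in the spirit of Arkhangelsky et al. (2021).

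*Bandits with Limited Switching:* For stationary rewards, the regret exponent $1/(2-2^{1-S})$ is due to Perchet et al. (2016) and Gao et al. (2019) for batches, and to Simchi-Levi and Xu (2019) for switches. We borrow their doubly exponential grids and the checkpoint argument of the latter two papers. Sizing a stage by an estimated gap appears in Jin et al. (2021). For adversarial rewards, unit switching costs force regret $\tilde\Theta(T^{2/3})$ (Dekel et al., 2014), and Gan (2026) finds the exact logarithmic factor. Our problem lies between the stationary and adversarial cases, and what is new is the joint dependence on $r$ and $S$. The tree in our lower bound follows Dekel et al.

*Switchbacks and Inference:* Bojinov et al. (2023) and Hu (2026) optimize switchback designs under carryover, without donors. Our interval combines covariance-adjusted randomization inference (Rosenbaum, 2002) with the test inversion of Anderson and Rubin (1949).

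## 2 Model

We use the model of Farias et al. (2022). At epoch $t$ the designer chooses $a_t\in\{0,1\}$ and then observes the experimental unit and $n\ge r$ donors:
$$
y^0_t=\tau^*a_t+\langle\lambda^*,z_t\rangle+\epsilon^0_t,\qquad y^i_t=\langle\lambda^i,z_t\rangle+\epsilon^i_t\quad(1\le i\le n). \tag{1}
$$
The noise terms are independent $\mathcal N(0,\sigma^2)$. The factors $z_t\in\mathbb R^r$ and all loadings are deterministic and unknown. Let $\Lambda$ have rows $\lambda^{i\top}$, in the canonical normalization $\Lambda^\top\Lambda=nI_r$.

**Assumption.** $|\tau^*|\le\sigma$, and $\|\lambda^*\|\le\kappa\sqrt r$ for a constant $\kappa\ge1$.

The bound on $\lambda^*$ is that of Farias et al., but we drop their bound on $\|z_t\|$. Factors may be weak, may explode, or may first appear during the experiment. An untreated history of any length may precede epoch $1$. The designer knows $T$, $r$ and $\sigma$, and $T\ge40r$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$.

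### 2.1 Dynamic Design and Estimator

A design chooses $a_t$ from past observations and internal randomness. A *switch* is an epoch with $a_t\neq a_{t-1}$, where $a_t=0$ for $t\le 0$. With $a^*=\mathbf 1\{\tau^*\ge0\}$, the regret is
$$
R(T)=|\tau^*|\;\mathbb E\,\#\{1\le t\le T:a_t\ne a^*\}.
$$
Consider all designs with at most $S\ge1$ switches, all estimators, and all instances satisfying the Assumption. Let $\mathcal E^*_S$ be the minimax value of $\mathbb E|\hat\tau-\tau^*|$, and let $R^*_S$ be the minimax regret. Put
$$
X=T/r,\qquad L=\log_2\log_2X,\qquad S_*=\max\{1,\,S-L\}.
$$

### 2.2 Results

**Theorem 2.1 (Estimation).** For all $S\ge1$ and $n\ge r$,
$$
\mathcal E^*_S\asymp\sigma\sqrt{\frac{1+r/S}{T}}.
$$

Randomization is essential here. For a schedule fixed in advance, take $z_t=\sigma a_te_1$. The parameters $(\tau^*,\lambda^*)=(\sigma,-e_1)$ and $(-\sigma,e_1)$ then give identical data, so the worst-case error is at least $\sigma$.

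**Theorem 2.2 (Regret).** For all $S\ge1$ and $n\ge r$,
$$
R^*_S\asymp\sigma\left[\,r+\sqrt{T\Big(1+\frac r{S_*}\Big)}\;\Big(\frac Tr\Big)^{1/(2^{S+1}-2)}\right].
$$

Both lower bounds hold even if the factors are revealed in advance. When $r\le\sqrt T$, they also hold under the restriction $\|z_t\|\le\sigma$. In that range the theorems therefore give the minimax rates for the bounded model of Farias et al. as well, and the regret is as follows.

| Budget $S$ | $1$ | $2$ | $3$ | $\lceil L\rceil$ | $2L\le S\le r$ | $S\ge L+r$ |
|---|---|---|---|---|---|---|
| Order of $R^*_S/\sigma$ | $T$ | $r^{1/3}T^{2/3}$ | $r^{3/7}T^{4/7}$ | $\sqrt{rT}$ | $\sqrt{rT/S}$ | $\sqrt T$ |

**Corollary 2.3 (Switching costs).** Suppose switches are unlimited but each costs $\eta$, where $0<\eta\le\sigma\sqrt{rT}/L^{3/2}$. The minimax sum of regret and expected switching cost is of order
$$
\sigma(r+\sqrt T)+(\eta\sigma^2rT)^{1/3}.
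$$

We say there are *spill-overs of length $m$* if (1) is required only when $a_{t-m}=\dots=a_t$. At other epochs, $\tau^*a_t$ may be replaced by any function of $(t,a_{t-m},\dots,a_t)$. The designer knows $m$, and $R(T)$ is defined as before.

**Theorem 2.4 (Spill-overs).** With spill-overs of length $m$ and no switching budget, the minimax regret is of order
$$
\sigma\min\{T,\ \sqrt T+r(m+1)\}.
$$
It is attained with $O(r+\log\log T)$ switches in expectation.

Section 6 gives the confidence intervals. From now on we rescale so that $\sigma=1$.

## 3 Randomly Timed Switches

We first describe an experiment on a block of $N$ consecutive epochs, and then chain blocks into a dynamic design. Within a block, $Y\in\mathbb R^{N\times n}$ holds the donor outcomes and $b_t=\langle\lambda^*,z_t\rangle+\epsilon_t^0$ is the untreated outcome.

**Contrasts:** We will construct a $K\times N$ matrix $H$ with orthonormal rows such that $Ha=\sqrt{\ell/2}\,x$. Here $x\in\{0,1\}^K$ marks the rows that straddle a switch, and the other rows are placebos. Let $P$ project onto the top $r$ left singular vectors of $HY$. For an orthogonal projection $Q$ with $QP=0$, set
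$$
\hat\tau=\sqrt{\frac2\ell}\,\frac{x^\top QHy^0}{x^\top Qx},\qquad\text{so that}\qquad \hat\tau-\tau^*=\sqrt{\frac2\ell}\,\frac{x^\top QHb}{x^\top Qx}. \tag{2}
$$

**Several Switches:** Let $1\le s\le r$ and $K=sq\ge8r$, with $q$ an integer. Lay out $K$ consecutive windows of length $2\ell$, where $\ell=\lfloor N/(2K)\rfloor\ge1$. Group them into $s$ strata of $q$ consecutive windows. Independently in each stratum, choose one window uniformly and switch at its midpoint.

The row of $H$ for a window is the indicator of its second half minus that of its first half, divided by $\sqrt{2\ell}$. We multiply it by the direction of its stratum's switch, which is known because directions alternate. Let $I-Q$ project onto the span of $\mathrm{range}(P)$ and the all-ones vector. The block *succeeds* if $x^\top Qx\ge s/4$.

**One Switch:** When $s$ is small, this block may fail with constant probability. The next construction avoids failure by shortening the contrast near troublesome dates.

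Let $N\ge20r$ and $K=6r$. Let $\ell_0$ be the largest power of $3$ with $(3K+2)\ell_0\le N$, so that $\ell_0\ge N/(60r)$. Lay out $3K+2$ cells of length $\ell_0$, and call all but the first and last *active*. Switch at an epoch drawn uniformly from the active cells.

Cells at level $i$ have length $\ell_i=3^{-i}\ell_0$ and are obtained by repeated trisection. Number them consecutively and color them by their number modulo $3$. Each level will have $K$ active cells of each color. For $i=0,1,\dots,\log_3\ell_0$:

1. For each color, form $H$ with one row $\pm(\mathbf 1_{c+1}-\mathbf 1_{c-1})/\sqrt{2\ell_i}$ for each active cell $c$ of that color. The sign is the direction of the switch.
2. For each color, compute $P$ and *flag* the $2r$ cells with the largest $P_{cc}$.
3. The children of the $6r=K$ flagged cells become the active cells of level $i+1$.

Flags depend only on $Y$. Cells of one color have disjoint triples $\{c-1,c,c+1\}$. Hence $H$ has orthonormal rows, and a switch in cell $c$ gives $Ha=\sqrt{\ell_i/2}\,e_c$.

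Stop at the first level where the cell $c$ containing the switch is unflagged, and apply (2) with $\ell=\ell_i$, $x=e_c$ and $Q=I-P$. If there is no such level, output $0$.

Appendix A combines the two constructions to prove the following result. Throughout, $p=15/8$.

**Proposition 3.1.** For $N\ge40r$ and $S\ge1$, there is a block design with at most $S$ switches, and an estimator, such that
$$
\big(\mathbb E|\hat\tau-\tau^*|^p\big)^{1/p}\lesssim\sqrt{(1+r/S)/N}.
$$

Taking $N=T$ gives the upper bound in Theorem 2.1. The proposition also holds conditionally on any earlier history, since the factors are arbitrary and the block's noise is fresh.

**The Dynamic Design:** Fix integers $J\ge1$ and $1\le s\le r$, and put
$$
\rho=r/s,\qquad u=\max\big\{(T/\rho)^{1/(2-2^{-J})},\,320s\big\},\qquad\Gamma=u^{2^{-J}}.
$$
If $s\ge2$, obtain a pilot estimate $\hat\tau_0$ from Proposition 3.1, using $40r$ epochs and $s-1$ switches. If $s=1$, set $\hat\tau_0=0$. Let $D_0=1$. For $j=1,\dots,J$, with $k=J-j$:

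1. Set $N_j=\lfloor 2^{-k}\rho u/D_{j-1}\rfloor$ and $\Delta_j=2^k\sqrt{D_{j-1}/u}$.
2. If $N_j\ge40r$, obtain $\hat\tau_j$ from Proposition 3.1, using the next $N_j$ epochs and $\lceil2^{-k}s\rceil$ switches. Otherwise skip the stage and set $\hat\tau_j=\hat\tau_0$.
3. Set $D_j=\min\{1,|\hat\tau_j|+\Delta_j\}$.

Then commit to the action $\mathbf 1\{\hat\tau_J\ge0\}$.

There is one exception. If $J\ge5$ and $uD_{J-3}>\Gamma^{16}$, the design *votes*. It runs each of the last three stages with $D_{J-3}$ in place of $D_{j-1}$, and commits according to the majority of their signs.

The schedule is cut off at epoch $T$. For the analysis we let it finish, with $z_t=0$ for $t>T$.

### 3.1 Discussion: Beyond Exact Low Rank

The upper bounds use the factor structure only through Lemma A.1, which holds in two further settings (Appendix A.1). In both, $M$ is the matrix of donor means and the experimental unit has untreated mean $Mw$.

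**Convex weights:** The matrix $M$ has rank at most $r$, the vector $w$ is a probability vector, and $r\ge\log n$. This case needs a different choice of $P$.

**No factor model:** The matrix $M$ is arbitrary with entries in $[-1,1]$, and $\|w\|\le\kappa/\sqrt n$. For large $T$ the upper bounds hold with $r=\min\{n,\lceil\sqrt T\rceil\}$. One launch then gives error $O(T^{-1/4})$, and $O(\sqrt T)$ switches give regret $O(\sqrt T)$. So diffuse donor weights alone remove the $T^{2/3}$ barrier for unit switching costs.

## 4 Regret Analysis

**Proposition 4.1.** The dynamic design has regret $R(T)\lesssim r+\rho(T/\rho)^{1/(2-2^{-J})}$. It uses at most $J+1$ switches if $s=1$, and at most $J+3s$ in general.

This gives the upper bound in Theorem 2.2, by three cases.

- If $S=1$, the claimed bound is of order $T$, which is trivial.
- If $S\ge2$ and $S_*<4$, take $s=1$ and $J=S-1$. Then $rX^{1/(2-2^{-J})}=\sqrt{rT}\,X^{1/(2^{S+1}-2)}$.
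- If $S_*\ge4$, take $s=\min\{r,\lfloor S_*/4\rfloor\}$ and $J=\lceil\log_2\log_2(sX)\rceil\le L+s$. The design uses at most $L+4s\le S$ switches. Its regret is $\lesssim r+\sqrt{\rho T}$, and $\rho\lesssim1+r/S_*$.

### 4.1 Proof Architecture for Proposition 4.1

The number of switches is at most $(s-1)+\sum_{k=0}^{J-1}\lceil2^{-k}s\rceil+1$, which gives both counts. For the regret, let $g=u|\tau^*|$. We may assume $g>0$.

**Lemma 4.2.** The expected regret before commitment is $\lesssim\rho u$.

**Lemma 4.3.** The probability of committing to the wrong action is $\lesssim\Gamma/g$.

Together these give $R(T)\lesssim\rho u+T\Gamma/u$. Since $u^{2-2^{-J}}\ge T/\rho$, the second term is at most $\rho u$. The definition of $u$ now gives the proposition.

### 4.2 Bounding the Two Sources of Regret

Call the run that never votes the *plain run*. The actual run agrees with it unless a vote is triggered, and in that case agrees with it through stage $J-3$. Variables below refer to the plain run.

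Let $\xi_j=|\hat\tau_j-\tau^*|/\Delta_j$. If stage $j$ is run, then $(1+r/\lceil2^{-k}s\rceil)/N_j\le4\Delta_j^2$. Proposition 3.1 therefore gives
$$
\mathbb E[\xi_j^p\mid\text{history before stage }j]\lesssim1. \tag{3}
$$
If stage $j$ is skipped, then $\Delta_j^2>1/(40s)$, while $\mathbb E|\hat\tau_0-\tau^*|\lesssim s^{-1/2}$. Hence $\mathbb E(1+\xi_j)\le C_1$ for all $j$ and some constant $C_1\ge1$. Stages with $k\le3$ are never skipped, because $\rho u\ge320r$.

**Proof of Lemma 4.2:** Since $|\tau^*|\le\min\{1,|\hat\tau_j|+\xi_j\Delta_j\}$, we have $|\tau^*|/D_j\le1+\xi_j$. Also $|\tau^*|/D_0\le1$. The actual stage $j$ is sized by $D_{j-1}$ or $D_{J-3}$, so its expected regret is at most $2C_12^{-k}\rho u$. Sum over $k$ and add $40r\le\rho u$ for the pilot. ∎

**Proof of Lemma 4.3:** Let $d_j=uD_j$. Then $d_0=u$, $u\Delta_j=2^k\sqrt{d_{j-1}}$, and
$$
d_j\le g+(1+\xi_j)2^k\sqrt{d_{j-1}}. \tag{4}
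$$
By Cauchy–Schwarz, $\mathbb E\sqrt{d_j}\le\sqrt g+\big(C_12^k\,\mathbb E\sqrt{d_{j-1}}\big)^{1/2}$. We claim that
$$
\mathbb E\sqrt{d_j}\le2\sqrt g+4C_12^ku^{2^{-j-1}}. \tag{5}
$$
This holds for $j=0$. The inductive step follows from
$$
\Big(C_12^k\big(2\sqrt g+8C_12^ku^{2^{-j}}\big)\Big)^{1/2}\le\sqrt g+\tfrac12C_12^k+\sqrt8\,C_12^ku^{2^{-j-1}}.
$$
Combining (3), (4) and (5) gives
$$
\mathbb E\,d_{J-k}\lesssim g+\Gamma^{2^k}\qquad(0\le k\le\min\{3,J\}). \tag{6}
$$

*No vote, and $g\le2\Gamma^{16}$.* The plain run errs only if $\xi_J\sqrt{d_{J-1}}\ge g$. By (3), (6) and Jensen's inequality,
$$
g\,\mathbb P(\text{plain run errs})\lesssim g\min\{1,(g+\Gamma^2)^{p/2}g^{-p}\}\le\Gamma+g^{1/16}\lesssim\Gamma .
$$
If $J\le4$, then $g\le u\le\Gamma^{16}$ and we are done. Assume $J\ge5$.

*No vote, and $g>2\Gamma^{16}$.* Having no vote means $d_{J-3}\le\Gamma^{16}<g/2<u$. This forces $u|\hat\tau_{J-3}-\tau^*|\ge g/2$. By (3) and (5), its probability is $\lesssim(\sqrt g+\Gamma^8)/g\lesssim g^{-1/2}$.

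Given such a history, two applications of (3) and (4) bound the conditional mean of $d_{J-1}$ by a constant times $g$. The conditional probability of an error is then $\lesssim g^{-1/2}$. The joint probability is $\lesssim1/g$.

*A vote.* By Proposition 3.1, each of the three signs is wrong with conditional probability $\lesssim\sqrt{d_{J-3}}/g$. So the majority is wrong with conditional probability $\lesssim d_{J-3}/g^2$. Applying Markov's inequality to the event of a vote as well,
$$
g\,\mathbb P(\text{vote and err})\lesssim\mathbb E[d_{J-3}]\,\min\{1/g,\ g/\Gamma^{16}\}\lesssim1 .
$$
The last step uses (6), with the first term if $g\ge\Gamma^8$ and the second otherwise. ∎

## 5 Lower Bounds

The hard instances give the experimental unit an unknown level on each of order $r$ intervals. A switch is then informative mainly within its own interval.

### 5.1 The Information in a Switch

Partition $\{1,\dots,T\}$ into $K$ consecutive cells, with $2K-1\le r$. Arrange them as the leaves of a binary tree of depth $d=\lceil\log_2K\rceil$, whose $2K-1$ nodes are intervals. Let $z_t$ be $\beta$ times the indicator vector of the nodes containing $t$, padded with zeros. Set $z_t=0$ for $t\le0$.

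Fix any admissible $\Lambda$ and draw $\lambda^*\sim\mathcal N(0,I_r/9)$. By Markov's inequality, the event $G=\{\|\lambda^*\|\le\frac23\sqrt r\}$ has probability at least $3/4$.

We allow $y^0_t$ to be generated with a predictable $\bar a_t\in\{0,1\}$ in place of $a_t$. Unless stated otherwise, $\bar a=a$. Write $\mathbb P_\tau$ for the joint law when $\tau^*=\tau$. Let $\mathcal F_t$ be generated by the outcomes $y^0$ up to epoch $t$, all donor data, and all internal randomness. Define
$$
V_t=\min_{\mu\in\mathbb R^r}\Big\{\sum_{i=1}^t(\bar a_i-\langle z_i,\mu\rangle)^2+9\|\mu\|^2\Big\}\le t .
$$

**Lemma 5.1.** Suppose $A\in\mathcal F_t$, $\mathbb P_0(A\cap G)\ge\pi$, and $V_t\le V$ on $A$, where $V\ge1$. Then some instance satisfying the Assumption has regret $\gtrsim\pi^2t/\sqrt V$. If $t=T$, then for every estimator some such instance has error $\gtrsim\pi^2/\sqrt V$.

The proof is in Appendix B. To bound $V_t$, let $\mathrm{lag}(v)$ be the distance from epoch $v$ back to the first epoch of its cell.

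Move each switch of $\bar a$ up to epoch $t$ back to the start of its cell. This changes at most $\sum_v\mathrm{lag}(v)$ entries. The result is supported on at most one interval of cells per switch, and each such interval is a disjoint union of at most $2(d+1)$ nodes. Setting $\mu=1/\beta$ on those nodes gives
$$
V_t\le\sum_{\text{switches }v\le t\text{ of }\bar a}\big(\mathrm{lag}(v)+\gamma\big),\qquad\gamma=18(d+1)/\beta^2. \tag{7}
$$
If $r\le\sqrt T$, take $\beta^2=1/(d+1)$. Then $\|z_t\|\le1$ and $\gamma\lesssim\sqrt r\le\sqrt X$. Otherwise take $\beta$ large. In both cases $\gamma\lesssim\sqrt X$.

**Lower bound in Theorem 2.1:** Use $K=1+\lfloor r/3\rfloor$ cells of nearly equal length. All lags are at most $3X$, so $V_T\lesssim\min\{T,SX\}$. Apply Lemma 5.1 with $A$ the whole space. ∎

### 5.2 The Lower Bound in Theorem 2.2

Two bounds hold for every design, whatever its number of switches. First, $V_T\le T$ gives worst-case regret $\gtrsim\sqrt T$.

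Second, let $K=\lfloor(r+1)/2\rfloor$ and start a cell at each of the epochs $1,\dots,K$. For large $\beta$, (7) gives $V_K\le1$, so the worst-case regret is $\gtrsim r$. This second bound is needed only when $r>\sqrt T$.

For the remaining term, let $\bar a$ be $a$ with its $S$th switch ignored. This does not change the law of $a$, because all actions from that switch onward are forced. Now $\bar a$ has at most $S-1$ switches.

*The partition.* Let $J^*$ be the largest $J\ge1$ with $X^{1/(2^{J+1}-1)}\ge128$, or $0$ if there is none. Put
$$
J=\min\{S-1,J^*\},\qquad u=X^{1/(2-2^{-J})}\ge\sqrt X,\qquad\nu_j=u^{2-2^{1-j}}.
$$
Then $\nu_0=1$, $\nu_{J+1}=X$ and $\nu_j/\sqrt{\nu_{j-1}}=u$. For $1\le j\le J+1$, with $k=J+1-j$, set
$$
t_j=32^k\,r\,\nu_j,\qquad\ell_j=6\cdot64^k\,\nu_j .
$$
For $1\le j\le J$ we have $\nu_{j+1}/\nu_j\ge u^{2^{-J}}\ge128$. Hence $t_1\le\dots\le t_{J+1}=T$ and $\ell_{j+1}\ge2\ell_j$. Also $\gamma\lesssim\ell_1$.

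Start a cell at epoch $1$ and at each epoch $1+i\lceil\ell_j\rceil\le t_j$, for all $j$ and all $i\ge1$. Since $\sum_jt_j/\ell_j\le r/3$, we have $K\le1+\lfloor r/3\rfloor$, and so $2K-1\le r$. Every epoch up to $t_j$ has lag at most $\ell_j$.

*The checkpoints.* For $j\le J$, let $A_j$ be the event that $j$ is the first index for which fewer than $j$ switches have occurred by time $t_j$. Let $A_{J+1}$ be the event that there is no such index. These events partition the space, so some $j$ satisfies $\mathbb P_0(A_j\cap G)\ge2^{-k-2}$.

Suppose this $j$ is at most $J$. On $A_j$, exactly $j-1$ switches occur by $t_j$, and the $i$th occurs by $t_i$. By (7),
$$
V_{\lfloor t_j\rfloor}\lesssim\sum_{i<j}\ell_i\lesssim64^k\nu_{j-1}.
$$
Lemma 5.1 gives regret
$$
\gtrsim\frac{4^{-k}\,32^k\,r\nu_j}{\sqrt{64^k\nu_{j-1}}}=ru .
$$
Suppose instead that $j=J+1$. Then $V_T\lesssim\nu_J+(S-1-J)X$ on $A_j$. Since $T/\sqrt{\nu_J}=ru$, in both cases
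$$
R^*_S\gtrsim\frac{T}{\sqrt{\nu_J+(S-1-J)X}}. \tag{8}
$$

If $J=S-1$, the right side equals $ru=\sqrt{rT}\,X^{1/(2^{S+1}-2)}$. This suffices because $1+r/S_*\le2r$.

Otherwise $J=J^*\le S-2$, and maximality gives $\log_2X<7(2^{J+2}-1)$. It follows that $X^{1/(2^{S+1}-2)}\le128$ and $L<J+5$, so $S-J\le6S_*$. Since $\nu_J\le X$, (8) gives $R_S^*\gtrsim\sqrt{rT/S_*}$. Together with the bounds $\sqrt T$ and $r$, this proves the theorem. ∎

**Proof of Corollary 2.3:** Let $S=\lceil2(rT/\eta^2)^{1/3}\rceil\ge2L$. Then $S_*\ge S/2$ and $\sqrt{rT/S}\asymp\eta S\asymp(\eta rT)^{1/3}$. Theorem 2.2 gives the upper bound.

For the lower bound, use equal cells and let $A$ be the event of at most $S$ switches. If $\mathbb P_0(A\cap G)\ge3/8$, Lemma 5.1 gives regret $\gtrsim\sqrt{rT/S}$. Otherwise $\mathbb P_0(A^c\cap G)\ge3/8$, so some admissible instance has expected switching cost at least $3\eta S/8$. The bound $r+\sqrt T$ was shown above for every design. ∎

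## 6 Inference and Spill-overs

To handle spill-overs, modify the several-switch block by inserting $m$ discarded epochs in the middle of each window. A switch takes effect at the first of these. The rows of $H$ then involve only epochs at which (1) holds, so (2) and Lemma A.2 are unchanged. If $N\ge4K(m+1)$, we may still take $\ell\gtrsim N/K$.

### 6.1 A Finite-Sample Confidence Interval

Fix $\alpha\in(0,1)$ and $N\ge40r(m+1)/\alpha$. Run this block with $s=\min\{S,r\}$ and $q=\lceil8r/(\alpha s)\rceil$. Write $\omega=x^\top Qx$ and $\hat e=QH(y^0-\hat\tau a)$. If the block succeeds, report
$$
\hat\tau\pm\|\hat e\|\sqrt{\frac{2}{\ell\,\omega\,(\alpha q\omega-1)}}. \tag{9}
$$
Otherwise report $\mathbb R$.

**Theorem 6.1.** Condition on any earlier history.

(a) For arbitrary fixed values of $b$ and $Y$, the interval covers $\tau^*$ with probability at least $1-\alpha$. It is finite with probability at least $1-\alpha/2$.

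(b) Under the model of Section 2, its mean squared length when finite is $\lesssim\alpha^{-2}(1+r/S)/N$.

*Proof.* Let $e=QHb$, which is orthogonal to the all-ones vector. We have $\mathbb Ex=\mathbf 1/q$ and $\mathrm{Cov}(x)\preceq I/q$. By Chebyshev's inequality, $\alpha q(x^\top e)^2\le\|e\|^2$ with probability at least $1-\alpha$.

On success, put $\delta=\sqrt{\ell/2}\,(\hat\tau-\tau^*)$. Then $x^\top e=\delta\omega$, and $e=\hat e+\delta Qx$ is an orthogonal decomposition. The inequality becomes
$$
\delta^2\omega(\alpha q\omega-1)\le\|\hat e\|^2 .
$$
Since $\alpha q\omega\ge\alpha K/4\ge2$, this says that (9) contains $\tau^*$. By Lemma A.2, the block fails with probability at most $4r/K\le\alpha/2$.

On success the squared length is $\lesssim\|e\|^2/(\ell s\alpha K)$. Lemma A.1 gives $\mathbb E\|e\|^2\lesssim K$, and $\ell\gtrsim\alpha N/r$. This proves (b). ∎

For fixed $\alpha$ and $N=T$, the length has the order of the minimax error, even with one switch. The block can also be inserted into an adaptive experiment at any stopping time, provided it fits in the remaining horizon.

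### 6.2 Proof of Theorem 2.4

*Upper bound.* Let $r'=r(m+1)$. For $N\ge40r'$ and a budget $s'\le r$, repeat the modified block, with $q=\lceil8r/s'\rceil$, until it succeeds. By Lemma A.2, the expected number of attempts is at most $2$, and the resulting estimate has mean squared error $\lesssim r/(Ns')$.

Use this procedure in place of Proposition 3.1 in the dynamic design. Take $s=r$ and $J=\lceil\log_2\log_2T\rceil$. Replace $40r$ by $40r'$ and $320s$ by $320r'$, and always run the pilot with budget $r$.

The pilot has mean squared error $\lesssim1/r'$, and a skipped stage has $\Delta_j^2>1/(40r')$. So the bounds on $\xi_j$ in Section 4.2 still hold, and stages with $k\le3$ are still never skipped. Conditional expected stage lengths and switch counts at most double. Lemmas 4.2 and 4.3 therefore give regret $\lesssim r'+\sqrt T$, with $O(r+J)$ expected switches. The bound $T$ is trivial.

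*Lower bound.* The bound $\sqrt T$ is inherited from Section 5. Let $K=\lfloor(r+1)/2\rfloor$ and $t=\min\{T,K(m+1)\}$. Start a cell every $m+1$ epochs up to $t$.

Up to epoch $t$, let $\bar a$ equal the action at the first epoch of the current cell. This is a spill-over of length $m$, and all its switches have lag zero. For large $\beta$ we get $V_t\le1$, so Lemma 5.1 gives regret $\gtrsim t$. ∎

If $r(m+1)\ge2T$, the same instance gives estimation error $\gtrsim1$. With Theorem 6.1, this identifies $T/r$ as the order of the longest spill-over that an experiment can tolerate.

## 7 Limitations and Open Directions

*The Model:* The treatment effect is constant, and neither the factors nor the donors react to treatment. The designer needs an upper bound on the rank. Adapting to an unknown rank under a hard switching budget remains open.

*Bounded Factors of High Rank:* For $r>\sqrt T$, our lower bounds use large factors. We do not determine the minimax rates for bounded factors in that range.

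*Joint Optimality:* Theorems 2.1 and 2.2 are attained by different designs. The full trade-off between error and regret at a given budget is not determined here.

*Constants:* The constants, and the dependence of (9) on $\alpha$, are not optimized. We report no numerical experiments.

## Appendix A: Proof of Proposition 3.1

### A.1 Controlling the Residual

**Lemma A.1.** Let $K\ge r$, and let $\mathcal H$ be a fixed finite family of $K\times N$ matrices with orthonormal rows. If $H\in\mathcal H$ is chosen as a function of $Y$, then
$$
\mathbb E\|(I-P)Hb\|^2\lesssim K+\log|\mathcal H| .
$$

*Proof.* Write $Y=M+E$ with $M=\mathbb EY$, which has rank at most $r$. For $w=\Lambda\lambda^*/n$ we have $b=Mw+\epsilon^0$ and $\|w\|^2\le\kappa^2r/n$.

Let $\mathrm{sv}_j$ denote the $j$th singular value. By Weyl's inequality, $\|(I-P)HY\|=\mathrm{sv}_{r+1}(HY)\le\|HE\|$. Hence
$$
\|(I-P)Hb\|\le2\|w\|\,\|HE\|+\|H\epsilon^0\| .
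$$
For fixed $H$, the matrix $HE$ is standard Gaussian. Its norm exceeds $\sqrt K+\sqrt n+v$ with probability at most $e^{-v^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound gives $\mathbb E\|HE\|^2\lesssim K+n+\log|\mathcal H|$ for the chosen $H$.

Finally, $\|w\|\le\kappa$ and $n\|w\|^2\le\kappa^2K$. Also $\mathbb E\|H\epsilon^0\|^2=K$, because $\epsilon^0$ is independent of $Y$. ∎

We now check the two settings of Section 3.1.

For convex weights, choose the rank-$r$ projection $P$ to minimize the largest column norm of $(I-P)HY$; we make no claim about computing it efficiently. Comparing with a projection whose range contains that of $HM$ gives $\|(I-P)HMw\|\le2\max_i\|HEe_i\|$. The second moment of the right side is $\lesssim K+\log n+\log|\mathcal H|$, and $\log n\le K$.

Without a factor model, the bound in the proof gains the term $\|w\|\,\mathrm{sv}_{r+1}(M)$. This vanishes if $r=n$. Otherwise $r\ge\sqrt T$, and its square is at most $(\kappa^2/n)(nT/r)\le\kappa^2r$.

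### A.2 Several Switches

**Lemma A.2.** For every value of $Y$, the several-switch block fails with probability at most $\min\{4r/K,\,32/s\}$. Under the model,
$$
\mathbb E[(\hat\tau-\tau^*)^2;\ \text{success}]\lesssim\frac1{\ell s}.
$$

*Proof.* The vector $x$ is independent of $(Y,b)$, with mean $\mathbf 1/q$ and covariance at most $I/q$. Since $Q\mathbf 1=0$ and $QP=0$, Lemma A.1 gives
$$
\mathbb E(x^\top QHb)^2\le\mathbb E\|QHb\|^2/q\lesssim K/q=s.
$$
On success the denominator in (2) is at least $s/4$. This proves the error bound.

Now fix $Y$ and let $f(x)=\|(I-Q)x\|$. Failure means $f^2>3s/4$. Since $I-Q$ has rank at most $r+1$,
$$
\mathbb Ef^2\le(s+r+1)/q\le3rs/K\le3s/8 .
$$
Markov's inequality gives the bound $4r/K$.

Write $f(x)=\langle v,x\rangle$ for a unit vector $v$ in the range of $I-Q$. Let $x^{(j)}$ be $x$ with stratum $j$ resampled, and let $v_j$ be the restriction of $v$ to that stratum. Then $f(x)-f(x^{(j)})\le\langle v,x-x^{(j)}\rangle\le\sqrt2\|v_j\|$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
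$$
\mathrm{Var}f\le\sum_j\mathbb E\big(f(x)-f(x^{(j)})\big)_+^2\le2 .
$$
By Chebyshev's inequality, failure has probability at most $2/\big(s(\sqrt{3/4}-\sqrt{3/8})^2\big)\le32/s$. ∎

### A.3 One Switch

**Lemma A.3.** The one-switch estimator satisfies $\mathbb E|\hat\tau-\tau^*|^p\lesssim(r/N)^{p/2}$.

*Proof.* Let $B_i$ be the event of stopping at level $i$. The active cells at that level cover a fraction $3^{-i}$ of the candidate epochs, so $\mathbb P(B_i)\le3^{-i}$.

Since $\mathrm{tr}\,P=r$, every unflagged cell has $1-P_{cc}\ge1/2$. Given $(Y,b)$, each active cell contains the switch with probability $\ell_i/(3K\ell_0)$. For a given color, $H$ is determined by the earlier flags, so it ranges over a fixed family of at most $2^{3Ki}$ matrices. By (2) and Lemma A.1,
$$
\mathbb E[(\hat\tau-\tau^*)^2;B_i]\le\sum_{\text{colors}}\frac{\ell_i}{3K\ell_0}\cdot\frac8{\ell_i}\,\mathbb E\|(I-P)Hb\|^2\lesssim\frac{1+i}{\ell_0}.
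$$
Hölder's inequality gives
$$
\mathbb E[|\hat\tau-\tau^*|^p;B_i]\lesssim\Big(\frac{1+i}{\ell_0}\Big)^{p/2}3^{-i(1-p/2)}.
$$
Because $p<2$, the sum over $i$ is $\lesssim\ell_0^{-p/2}$. The procedure fails to stop with probability $1/(3\ell_0)$, and its error is then at most $1$. The lemma follows from $\ell_0\ge\max\{1,N/(60r)\}$. ∎

### A.4 Completing the Proof

For $S=1$, use Lemma A.3. For $S\ge2$, run the one-switch construction on the first half of the block. On the second half, run the several-switch construction with $s=\min\{S-1,r\}$ and $q=\lceil8r/s\rceil$. Then $K\le9r$ and $\ell\gtrsim N/r$.

Report the second estimate if it succeeds, and the first otherwise. The two halves are independent, so
$$
\mathbb E|\hat\tau-\tau^*|^p\lesssim\Big(\frac r{Ns}\Big)^{p/2}+\frac1s\Big(\frac rN\Big)^{p/2}\lesssim\Big(\frac{1+r/S}N\Big)^{p/2}.\qquad∎
$$

## Appendix B: Proof of Lemma 5.1

Let $|\tau|=\pi/(6\sqrt V)\le1$. Restrict all vectors to epochs $1,\dots,t$, and let $Z$ have rows $z_i^\top$. Write $I+ZZ^\top/9=CC^\top$ with $C$ lower triangular.

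*The likelihood ratio.* The sequence $\phi=C^{-1}\bar a$ is predictable. Under $\mathbb P_0$, the entries of $\zeta=C^{-1}y^0$ are independent standard normal innovations. The ridge regression identity
$$
\min_\mu\{\|\bar a-Z\mu\|^2+9\|\mu\|^2\}=\bar a^\top(I+ZZ^\top/9)^{-1}\bar a,
$$
applied to each prefix, gives $V_i=\sum_{j\le i}\phi_j^2$. The likelihood ratio of $\mathbb P_\tau$ to $\mathbb P_0$ on $\mathcal F_t$ is
$$
W=\exp\Big(\tau\sum_{i\le t}\phi_i\zeta_i-\tau^2V_t/2\Big).
$$
On $A$, the sum equals the martingale $\sum_i\phi_i\zeta_i\mathbf 1\{V_i\le V\}$, whose second moment is at most $V$. Since $(1-W)_+\le|\log W|$,
$$
\mathbb E_0[(1-W)_+;A]\le|\tau|\sqrt V+\tau^2V/2\le\pi/4 .
$$

*The constraint on $\lambda^*$.* Given $\mathcal F_t$, the vector $\lambda^*$ is Gaussian under $\mathbb P_\tau$. Its covariance is $(9I+Z^\top Z)^{-1}$ and its mean is $(9I+Z^\top Z)^{-1}Z^\top(y^0-\tau\bar a)$. This is its conditional law under $\mathbb P_0$, translated by $-\tau\hat\mu$, where $\hat\mu$ attains the minimum defining $V_t$. On $A$ the translation has norm at most $|\tau|\sqrt V/3\le\sqrt r/3$. Therefore, on $A$,
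$$
\mathbb P_\tau\big(\|\lambda^*\|\le\sqrt r\mid\mathcal F_t\big)\ge\mathbb P_0(G\mid\mathcal F_t).
$$
Combining the last two displays, every $F\subseteq A$ in $\mathcal F_t$ satisfies
$$
\mathbb P_\tau\big(F\cap\{\|\lambda^*\|\le\sqrt r\}\big)\ge\mathbb P_0(F\cap G)-\pi/4 .
$$

*Conclusion.* Split $A$ into two events $F_+$ and $F_-$ in $\mathcal F_t$. One of them has $\mathbb P_0(F_\pm\cap G)\ge\pi/2$. Give $\tau$ the matching sign. Then for some fixed $\lambda^*$ with $\|\lambda^*\|\le\sqrt r$, that event has probability at least $\pi/4$.

For regret, let $F_+$ be the part of $A$ on which at least half of the first $t$ epochs are untreated. The regret is then at least $|\tau|\,(t/2)(\pi/4)$. For estimation, let $F_+=A\cap\{\hat\tau\le0\}$. The error is then at least $|\tau|\,\pi/4$. ∎
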